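# Two Sharp Width Thresholds for the Collapse of Deep Gaussian Processes with Arbitrary Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine for which widths $m_1,m_2,\dots$ a deep Gaussian process can have a non-degenerate limit as its depth increases. The kernels are arbitrary and may change from layer to layer; we only require continuous sample paths. There are two sharp thresholds. Kernels for which the prior converges to a non-constant continuous process exist if and only if $\sum_\ell e^{-cm_\ell}<\infty$ for every $c>0$. Kernels for which the limit retains two features of the input exist if and only if $\sum_\ell 1/m_\ell<\infty$. In particular, no choice of kernels or hyperparameters prevents degeneracy at bounded width, and between logarithmic and linear growth of the widths exactly one feature can be preserved. For the second threshold we also give finite-depth bounds whose constants do not depend on the kernels.

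## 1 Introduction

A deep Gaussian process (DGP) is a composition of independent Gaussian processes (GPs) [1]. The class is large. A network layer $z\mapsto W\phi(z)$ with i.i.d. standard Gaussian weights is a GP with kernel $\phi(z)^\top\phi(z')$, so DGPs include fully connected Gaussian networks with any activation or per-input normalization [2]. Suitably designed DGP priors attain near-optimal rates in compositional regression [3]. When many layers are stacked, however, the standard priors degenerate.

This paper asks whether a better choice of kernels can prevent the degeneration. For the Gaussian kernel, Duvenaud et al. [4] observed that a deep composition varies locally in only one direction, and Dunlop et al. [5] proved collapse to constants for large length scales. Tong and Choi [6] treated further stationary kernels. Our starting point is the work of Chernobrovkina and Grünewälder [7] on polynomial kernels in width one. They write the DGP as a product of Gaussian factors, find that the prior either collapses or leaves the sets of small norm, and name the extension to other kernels as a main open question. More recently, Kozdoba and Mannor [8] found the exact collapse threshold for the Gaussian kernel. They showed that beyond it the values at finitely many inputs converge to a non-trivial law. That law is exchangeable, as for iterated Brownian motion [9], so it ignores where the inputs lie and does not come from a continuous function. Collapse can also be avoided by changing the architecture, through input connections or residual layers [10, 11].

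The degeneracy results above start from a specific family of kernels and an explicit recursion. They leave open whether some other kernel, or a sequence of kernels tuned layer by layer, gives a sensible prior on functions at infinite depth. For arbitrary kernels there is no recursion to study.

We therefore treat everything after a given layer as an unknown random function. The conditional mean squared distance between two outputs is a bounded martingale in the layer index, so most layers change it very little. We show that such a layer cannot pass on information through the *direction* of its output vector. Only the *length* remains, and this is one real number. If the widths grow at most logarithmically, the length is lost as well.

Our main result is Theorem 5. It gives the following classification of the possible limits in law on the space of continuous functions.

| Widths | Examples of $m_\ell$ | What the best kernels can preserve |
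|---|---|---|
| $\sum e^{-cm_\ell}=\infty$ for some $c>0$ | bounded, $\log\ell$ | nothing: the limit is constant |
| neither of the other two cases | $\log^2\ell$, $\sqrt\ell$, $\ell$ | one feature of the input, but not two |
| $\sum 1/m_\ell<\infty$ | $\ell\log^2\ell$, $\ell^2$ | all coordinates that fit through the narrowest layer |

We also obtain finite-depth bounds in terms of $T_L=\sum_{\ell\le L}1/m_\ell$. For instance, every DGP $F:[0,1]^2\to\mathbb R^2$ of depth $L$ with continuously differentiable layers satisfies
$$\Pr\bigl(\operatorname{Lip}(F)\le R,\ \operatorname{area}F([0,1]^2)\ge\delta\bigr)\le \frac{R^2}{\delta}\sqrt{\frac2{T_L}} .$$

Both scales have appeared in other models. The sum of reciprocal widths governs the fluctuations of ReLU and linear networks [12, 13]. Logarithmic width is the scale at which a bit can be relayed through noisy layers [14, 15], and our construction in Section 3.4 uses the same idea of error correction. The positivity of Hermite coefficients that we exploit is familiar from infinite-width networks [16]. To our knowledge, neither threshold was known to hold over all kernels.

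Section 1.1 fixes the setting. Section 2 treats Jacobians, where the product structure of [7] turns out to be present for all differentiable layers. Section 3 is the main section and needs no differentiability. Section 4 discusses the assumptions and open questions. Appendix A contains Gaussian estimates, and Appendix B contains two compactness arguments.

### 1.1 Preliminaries

Let $\mathcal X=[0,1]^d$ and $m_0=d$. The layers $g_\ell:\mathbb R^{m_{\ell-1}}\to\mathbb R^{m_\ell}$ are independent. The coordinates of $g_\ell$ are i.i.d. zero mean GPs with kernel $k_\ell$ and continuous sample paths. By a *kernel* we always mean the covariance function of such a process. Put
$$f_\ell=g_\ell\circ\dots\circ g_1,\qquad \mathcal F_\ell=\sigma(g_1,\dots,g_\ell),\qquad T_L=\sum_{\ell=1}^L\frac1{m_\ell}.$$
We write $f_\ell^{(i)}$ for the coordinates of $f_\ell$. Convergence in law refers to the supremum norm on $\mathcal X$. Conditional expectations given $\mathcal F_\ell$ are defined by integrating out the later layers.

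Given $\mathcal F_{\ell-1}$, the coordinates of $f_\ell$ are i.i.d. GPs with the continuous covariance function
$$K_\ell(x,y)=k_\ell(f_{\ell-1}(x),f_{\ell-1}(y))=r_\ell(x)\,r_\ell(y)\cos\theta_\ell(x,y).$$
Here $r_\ell(x)=K_\ell(x,x)^{1/2}$ is the *radius* and $\theta_\ell(x,y)\in[0,\pi]$ is the *angle*. The angle is a continuous pseudometric on $\{r_\ell>0\}$, and we set it to $\pi/2$ if one of the two radii vanishes. We write $\Sigma_\ell(x,y)$ for the $2\times2$ covariance matrix that $K_\ell$ assigns to $x,y$. We identify such a matrix with the triple $(r,r',\theta)$ of its radii and angle.

A continuous map $\mathcal X\to\mathbb R^n$ is *one-dimensional* if it is a uniform limit of continuous maps whose ranges lie in finite unions of line segments. We denote the closed set of these maps by $\mathcal O$. A map in $\mathcal O$ cannot have a derivative of rank two or more at an interior point. Otherwise, by Brouwer's theorem, a suitable planar projection of every nearby map would cover an open set.

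We use standard facts about martingales, weak convergence and Gaussian measures, including Mehler's formula and Fernique's theorem [17, 18]. We also use that a log-concave density on $\mathbb R$ with variance $s^2$ is bounded by $1/s$ [19, Lemma 5.5].

## 2 Products of Gaussian Norms

### 2.1 A Product Formula for All Differentiable Layers

Assume in this subsection that $d\ge2$, that all widths are at least two, and that the layers have $C^1$ paths. Fix $x$ and let
$$J_L(x)=\det\bigl(\partial_jf_L^{(i)}(x)\bigr)_{i,j\le2}.$$
This is a coordinate of the bivector $b_L=\partial_1f_L(x)\wedge\partial_2f_L(x)$. The pairs $(f_\ell(x),b_\ell)$ form a Markov chain, in which a layer $g$ of width $m$ acts by
$$(z,\ v_1\wedge v_2)\longmapsto\bigl(g(z),\ \partial_{v_1}g(z)\wedge\partial_{v_2}g(z)\bigr).$$

We may change $v_1,v_2$ as long as their wedge product stays the same. A linear form on a plane has a non-trivial kernel, so we can choose $v_2$ such that $\partial_{v_2}g^{(1)}(z)$ is uncorrelated with $g^{(1)}(z)$. After adding a multiple of $v_2$ to $v_1$, it is also uncorrelated with $\partial_{v_1}g^{(1)}(z)$. Then $\partial_{v_2}g(z)=a\xi$, where $a\ge0$ and $\xi\sim N(0,I_m)$ is independent of $(g(z),\partial_{v_1}g(z))$.

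Since $|\xi|$ is independent of $\xi/|\xi|$, the new state has the form $(z',|\xi|\,b')$ with $|\xi|$ independent of $(z',b')$. Later layers act linearly on the bivector, so they leave this factor untouched. By induction,
$$J_L(x)\overset{d}{=}W\prod_{\ell=1}^L|\xi_\ell|,\tag{1}$$
where $\xi_\ell\sim N(0,I_{m_\ell})$ and $W,\xi_1,\dots,\xi_L$ are independent. The kernels enter only through $W$.

The density of $\log|\xi_\ell|$ is proportional to $\exp(m_\ell t-e^{2t}/2)$ and is log-concave. Its variance is $\sum_{j\ge0}(m_\ell+2j)^{-2}\ge1/(2m_\ell)$. Hence $\sum_\ell\log|\xi_\ell|$ has a log-concave density bounded by $\sqrt{2/T_L}$. By (1), the same bound holds for the density of $\log|J_L(x)|$ on the event $J_L(x)\neq0$. In particular,
$$E\bigl(|J_L(x)|\,\mathbf 1\{|J_L(x)|\le R^2\}\bigr)\le R^2\sqrt{2/T_L}.$$
For $d=2$ and $F=(f_L^{(1)},f_L^{(2)})$, the area of $F(\mathcal X)$ is at most $\int|J_L|$, and $\operatorname{Lip}(F)\le R$ implies $|J_L|\le R^2$. Markov's inequality completes the proof of the following theorem.

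**Theorem 1.** *For any layers with $C^1$ paths, (1) holds, and for $0<a<b$,*
$$\Pr(a\le|J_L(x)|\le b)\le\sqrt{2/T_L}\,\log(b/a).$$
*If $d=2$, then $F=(f_L^{(1)},f_L^{(2)})$ satisfies*
$$\Pr\bigl(\operatorname{Lip}(F)\le R,\ \operatorname{area}F(\mathcal X)\ge\delta\bigr)\le R^2\delta^{-1}\sqrt{2/T_L}.$$

### 2.2 Linear Kernels

In the other direction, a classical computation shows that linear kernels suffice when $\sum1/m_\ell<\infty$. Let $n\le\min_{\ell\ge0}m_\ell$. Take $k_1(x,y)=x^\top y$ and $k_\ell(z,z')=z^\top z'/m_{\ell-1}$ for $\ell\ge2$. Then $K_\ell(x,y)=x^\top Q_\ell y$, where $Q_\ell$ is a martingale of positive semi-definite matrices. It converges almost surely to some $Q_\infty$.

By Bartlett's decomposition, layer $\ell$ multiplies the leading $n\times n$ minor by a product $\prod_{j=0}^{n-1}(\chi^2_{m_\ell-j}/m_\ell)$ of independent factors. The logarithm of this product has mean and variance $O(1/m_\ell)$. By Kolmogorov's two-series theorem, the minor of $Q_\infty$ is positive almost surely. Thus $(f_\ell^{(1)},\dots,f_\ell^{(n)})$ converges in law to a random linear map that has rank $n$ almost surely.

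## 3 Limit Distributions for Arbitrary Kernels

### 3.1 Two Inputs Passing Through One Layer

Let $H,\tilde H:\mathbb R^m\to\mathbb R^n$ be continuous random functions with $|H|,|\tilde H|\le1$. They stand for everything that follows a given layer. Let $\xi,\xi'\sim N(0,I_m)$ be independent of each other and of $(H,\tilde H)$, and put $\xi_\theta=\xi\cos\theta+\xi'\sin\theta$. For $\Sigma=(r,r',\theta)$ define
$$D(\Sigma)=E|H(r\xi)-\tilde H(r'\xi_\theta)|^2,\qquad V(\Sigma)=\operatorname{Var}\Bigl(E\bigl(|H(r\xi)-\tilde H(r'\xi_\theta)|^2\bigm|\xi,\xi'\bigr)\Bigr).$$
If $(H,\tilde H)$ is independent of $\mathcal F_\ell$ and $Y=|H(f_\ell(x))-\tilde H(f_\ell(y))|^2$, then
$$E(Y|\mathcal F_{\ell-1})=D(\Sigma_\ell(x,y)),\qquad\operatorname{Var}\bigl(E(Y|\mathcal F_\ell)\bigm|\mathcal F_{\ell-1}\bigr)=V(\Sigma_\ell(x,y)).\tag{2}$$
For any random variable $Y\in[0,4]$, orthogonality of martingale increments gives
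$$\sum_{\ell\ge1}E\operatorname{Var}\bigl(E(Y|\mathcal F_\ell)\bigm|\mathcal F_{\ell-1}\bigr)\le\operatorname{Var}Y\le4.\tag{3}$$

Regard $h(r)=H(r\xi)$ and $\tilde h(r)=\tilde H(r\xi)$ as elements of $L^2$, with norm $\|\cdot\|$. Let $\Pi_k$ be the projection on the Hermite polynomials of degree $k$ in $\xi$, taken with $(H,\tilde H)$ held fixed. Mehler's formula gives
$$D(r,r',\theta)=\|h(r)\|^2+\|\tilde h(r')\|^2-2\sum_{k\ge0}\cos^k\theta\,\langle\Pi_kh(r),\Pi_k\tilde h(r')\rangle.\tag{4}$$
The sensitivity of $H$ to angles is measured by
$$A(r,\theta)=\sum_{k\ge0}(1-\cos^k\theta)\,\|\Pi_kh(r)\|^2 .$$
The next two lemmas are proved in Appendix A.

**Lemma 1.**

1. *If $\tilde H=H$, then $D(r,r,\theta)=2A(r,\theta)$. If also $\theta\le\pi/2$, then $A(r,\theta)\le D(r,r',\theta)$ and $\|h(r)-h(r')\|^2\le2D(r,r',\theta)$.*
2. *$A(r,\cdot)$ is continuous, is non-decreasing on $[0,\pi/2]$, and satisfies $A(r,j\theta)\le j^2A(r,\theta)$ for $j\in\mathbb N$.*
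3. *$\bigl|D(r,r',\theta)-\|h(r)-\tilde h(r')\|^2\bigr|\le2\sqrt{2A(r,\theta)}$.*

**Lemma 2.**

1. *If $r,r'>0$ and $0<\theta\le1$, then $\theta\,|\partial_\theta D(r,r',\theta)|\le2\sqrt{mV(r,r',\theta)}$.*
2. *For every $c>0$ there is $\tau>0$, depending only on $c$, such that $e^{-3\tau}\Sigma\preceq\Sigma'\preceq e^{3\tau}\Sigma$ implies $|D(\Sigma')-D(\Sigma)|^2\le e^{cm}V(\Sigma)$.*

The factors $m$ and $e^{cm}$ in Lemma 2 are the origin of the two thresholds.

### 3.2 Collapse to a Single Feature

Let $F=\chi\circ f_L$, where $\chi:\mathbb R^{m_L}\to\mathbb R^n$ is continuous and $|\chi|\le1$. Put
$$\Omega_N=\sup_{|x-y|_\infty\le1/N}|F(x)-F(y)|,\qquad\omega_N=(E\,\Omega_N^2)^{1/2}.$$
Write $x\sim_\ell y$ if $x$ and $y$ lie in the same connected component of a level set of $r_\ell$. We show that if $F$ is regular and $T_L$ is large, then $F$ is nearly constant on these components for some $\ell$. No regularity of the hidden layers is assumed. Fix positive integers $N_1$ and $N_2\le N_3$.

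**Choice of the layer.** Divide $\mathcal X$ into $N_3^d$ equal cubes and let $\mathcal G$ be the set of their centers. For $\ell\le L$, take $H=\tilde H=\chi\circ g_L\circ\dots\circ g_{\ell+1}$ and put
$$v_\ell=\sum_{x,y\in\mathcal G}V(\Sigma_\ell(x,y)).$$
By (2) and (3), $\sum_\ell Ev_\ell\le4N_3^{2d}$. Hence some $\ell\le L$ satisfies
$$m_\ell\,Ev_\ell\le4N_3^{2d}/T_L.\tag{5}$$
Fix this $\ell$, condition on $\mathcal F_{\ell-1}$, and put
$$\varepsilon_j^2=E(\Omega_{N_j}^2|\mathcal F_{\ell-1}),\qquad\eta=\sqrt{m_\ell v_\ell}+6\varepsilon_3.$$
By (2), $D(\Sigma_\ell(z,z'))\le\varepsilon_j^2$ whenever $|z-z'|_\infty\le1/N_j$. We claim that
$$x\sim_\ell y\quad\Longrightarrow\quad D(\Sigma_\ell(x,y))\le2048\,\varepsilon_2^2+512\,d\,\eta\log N_2.\tag{6}$$

Let $\mathcal C$ be the component containing $x,y$, and let $r$ be the value of $r_\ell$ on it. Write $A=A(r,\cdot)$ and $\theta=\theta_\ell$. If $r=0$, the left side of (6) vanishes. If $A(\pi/2)\le\varepsilon_2^2$, it is at most $8\varepsilon_2^2$ by Lemma 1. We may therefore assume that $r>0$ and that
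$$\alpha=\max\{t\in[0,\pi/2]:A(t)\le\varepsilon_2^2\}<\pi/2 .$$

**Nearby points have small angles.** Let $z\in\mathcal C$ and $|z-z'|_\infty\le1/N_2$. By Lemma 1(1), no point $z''$ on the segment from $z$ to $z'$ has $\theta(z,z'')\in(\alpha,\pi/2]$. By our convention for the angle, $r_\ell$ is then positive on the segment. So $\theta(z,\cdot)$ is continuous there, and it starts at zero. This gives
$$r_\ell(z')>0,\qquad\theta(z,z')\le\alpha.\tag{7}$$
Cover $\mathcal X$ by $N_2^d$ closed cubes of side $1/N_2$. As $\mathcal C$ is connected, $x$ and $y$ are joined by a chain in $\mathcal C$ with at most $N_2^d$ steps, each within one cube. Therefore $\theta(x,y)\le N_2^d\alpha$.

**Larger angles add little.** Put $\beta=\theta(x,y)/4<1$, so that $D(\Sigma_\ell(x,y))\le32A(\beta)$. If $\beta\le8\alpha$, then $A(\beta)\le64\varepsilon_2^2$ and (6) follows.

Otherwise $\alpha>0$, and we let $t\in[8\alpha,\beta]$. By connectedness there is $z\in\mathcal C$ with $\theta(x,z)=t/2$. Let $x',z'\in\mathcal G$ be nearest to $x,z$. By (7), the angle $s=\theta(x',z')$ lies in $[t/4,3t/4]$. By (7) and Lemma 1(1), both $h(r_\ell(x'))$ and $h(r_\ell(z'))$ are within $\sqrt2\,\varepsilon_3$ of $h(r)$.

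Consider the operator
$$B_s=\sum_kb_k(s)\Pi_k,\qquad b_k(s)=ks\sin s\,\cos^{k-1}s.$$
Its norm is at most two, since $0\le b_k(s)\le ks^2e^{-ks^2/2}/\cos1\le2$. By (4) and Lemma 2(1),
$$|\langle h(r_\ell(x')),B_sh(r_\ell(z'))\rangle|\le\sqrt{m_\ell v_\ell}.$$
It follows that $sA'(s)=\langle h(r),B_sh(r)\rangle\le\eta$. Since $s\le t\le4s$, we have $b_k(t)\le(t/s)^2b_k(s)\le16b_k(s)$. All the coefficients $\|\Pi_kh(r)\|^2$ are non-negative, so $tA'(t)\le16\eta$. Integrating over $t$ gives
$$A(\beta)\le A(8\alpha)+16\eta\log\frac{\beta}{8\alpha}\le64\varepsilon_2^2+16\,d\,\eta\log N_2 .$$
This proves (6).

**All pairs at once.** Divide $\mathcal X$ into $N_1^d$ cubes. From each pair of cubes that contains a pair $x\sim_\ell y$, choose one such pair $(x_j,y_j)$. This choice depends only on the layers on which we condition. Then
$$\sup_{x\sim_\ell y}|F(x)-F(y)|\le2\Omega_{N_1}+\Bigl(\sum_j|F(x_j)-F(y_j)|^2\Bigr)^{1/2}.$$
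We take expectations and use Jensen's inequality, (2), (6) and (5). Appendix B.1 shows that the supremum is measurable and bounds the distance from $F$ to $\mathcal O$. We have proved the following.

**Theorem 2.** *There is a constant $C$, depending only on $d$, with the following property. For all kernels, widths and depths, and all positive integers $N_1$ and $N_2\le N_3$, there is a layer $\ell\le L$ such that*
$$E\operatorname{dist}(F,\mathcal O)\le E\sup_{x\sim_\ell y}|F(x)-F(y)|\le2\omega_{N_1}+CN_1^d\Bigl(\omega_{N_2}^2+\bigl(\omega_{N_3}+N_3^dT_L^{-1/2}\bigr)\log N_2\Bigr)^{1/2}.$$

**Corollary.** *If $\sum1/m_\ell=\infty$, then every subsequential limit in law of $(f_L^{(1)},\dots,f_L^{(n)})$ is almost surely one-dimensional. If in addition each $k_\ell(z,z)$ is constant in $z$, as for stationary kernels, then every such limit is almost surely constant.*

*Proof.* Let $\chi$ project the first $n$ coordinates on the ball of radius $R$ and divide by $R$. By tightness, $\omega_N\to0$ uniformly along the subsequence. Let $L$, $N_3$, $N_2$, $N_1$ tend to infinity, in this order. The bound of Theorem 2 tends to zero, so the truncated limit lies in $\mathcal O$ almost surely. Now let $R\to\infty$. In the second case $r_\ell$ is constant, so $x\sim_\ell y$ for all $x,y$, and the same argument applies to the oscillation of $F$. ∎

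### 3.3 Collapse to a Constant

Write $u_\ell=f_\ell^{(1)}$. Suppose that $u_\ell$ converges in law along a set $S\subset\mathbb N$ with $\sum_{\ell\in S}e^{-cm_\ell}=\infty$ for some $c>0$. We show that the limit is constant. It suffices to show this on countably many line segments, so we assume $\mathcal X=[0,1]$. Let $\tau$ be as in Lemma 2(2).

Let $\mathcal E$ be the Polish space of pairs $X=(K,u)$, where $K$ is a continuous covariance function on $[0,1]$ and $u\in C[0,1]$. Each $X$ has a radius $r$ and an angle $\theta$, and we put $w(x)=(r(x),u(x))$. For a second element $X'$ we write $r'$ and $w'$. Let $X_\ell=(K_\ell,u_\ell)$.

Let $\Phi$ consist of the functions $a\mapsto\cos(q^\top a)$ and $a\mapsto\sin(q^\top a)$ with $q\in\mathbb Q^2$. For $\varphi,\psi\in\Phi$ put
$$Y^{\varphi\psi}_{xy}(X)=\bigl(\varphi(w(x))-\psi(w(y))\bigr)^2 .$$
Since $0\in\Phi$, the expectations of these functions determine the joint law of $(w(x),w(y))$.

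**Choice of the layers.** Enumerate the functions $Y^{\varphi\psi}_{xy}$ with rational $x,y$ as $Y_1,Y_2,\dots$, and put
$$v(\ell,L)=\sum_n2^{-n}E\operatorname{Var}\bigl(E(Y_n(X_L)|\mathcal F_\ell)\bigm|\mathcal F_{\ell-1}\bigr).$$
By (3), $\sum_\ell v(\ell,L)\le4$.

Call a set of layers *large* if the sum of $e^{-cm_\ell}$ over it diverges. Start with $S_1=S$. Given a large set $S_i$, choose a finite $B\subset S_i$ over which this sum exceeds $2^{i+2}$. For each $L\in S_i$ with $L>\max B$, some $\ell\in B$ satisfies $v(\ell,L)\le2^{-i}e^{-cm_\ell}$. One element $\ell_i\in B$ does so for a large set $S_{i+1}$ of such $L$. This produces $\ell_1<\ell_2<\dots$ with
$$v(\ell_i,\ell_j)\le2^{-i}e^{-cm_{\ell_i}}\qquad(i<j).\tag{8}$$
From now on we abbreviate the subscript $\ell_i$ to $i$ in $X_i,r_i,\theta_i,\Sigma_i$.

**A limiting random measure.** In Appendix B.2 we construct finite convex combinations $\nu_i=\sum_{j>i}p_{ij}\delta_{X_j}$, with deterministic weights, that converge weakly, almost surely, to a random probability measure $\Lambda$ on $\mathcal E$. Put
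$$\Psi^{\varphi\psi}(x,y)=\int Y^{\varphi\psi}_{xy}\,d\Lambda,$$
which is continuous in $(x,y)$. The appendix also establishes three properties.

- (a) Under $E\Lambda$, the function $u$ has the limit law of $(u_\ell)_{\ell\in S}$.
- (b) For $E\Lambda$-almost every $X$ and all rational $x,y$, the equality $K(x,x)+K(y,y)=2K(x,y)$ implies $u(x)=u(y)$.
- (c) Almost surely, $E\bigl(\int Y^{\varphi\psi}_{xy}d\nu_i\bigm|\mathcal F_{\ell_i-1}\bigr)\to\Psi^{\varphi\psi}(x,y)$ uniformly in $x,y$.

Define random functions $H_i^\varphi$ on $\mathbb R^{m_{\ell_i}}$ as follows. Draw an independent index $j$ with probabilities $p_{ij}$, the same for all $\varphi$. Pass $z$ through the layers $\ell_i+1,\dots,\ell_j-1$ to obtain $z'$, and put
$$H_i^\varphi(z)=\varphi\bigl(k_{\ell_j}(z',z')^{1/2},\,g^{(1)}_{\ell_j}(z')\bigr).$$
Let $D_i^{\varphi\psi},V_i^{\varphi\psi},A_i^\varphi,h_i^\varphi$ be the quantities of Section 3.1 for the pair $(H_i^\varphi,H_i^\psi)$. By (2) and (c), almost surely
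$$D_i^{\varphi\psi}(\Sigma_i(x,y))\to\Psi^{\varphi\psi}(x,y)\quad\text{uniformly in }x,y.\tag{9}$$
By (8) and convexity, $\sum_ie^{cm_{\ell_i}}EV_i^{\varphi\psi}(\Sigma_i(x,y))<\infty$ for rational $x,y$. Lemma 2(2) shows that almost surely, for all rational $x,y$,
$$D_i^{\varphi\psi}(\Sigma_i')\to\Psi^{\varphi\psi}(x,y)\quad\text{whenever}\quad e^{-3\tau}\Sigma_i(x,y)\preceq\Sigma_i'\preceq e^{3\tau}\Sigma_i(x,y).\tag{10}$$

Fix an outcome for which $\nu_i\to\Lambda$, (9) and (10) hold, and (b) holds $\Lambda$-almost everywhere. The rest of the argument is deterministic.

Every $X\in\operatorname{supp}\Lambda$ is the limit of a subsequence of $(X_i)$, because $\nu_i\to\Lambda$. In the next two lemmas we fix such an $X$ and take limits along its subsequence. Call a non-degenerate compact interval $I$ *narrow* for $X$ if $\max_Ir<e^\tau\min_Ir$. In particular, $r>0$ on a narrow interval.

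**Lemma 3.** *If $I$ is narrow and $x,y\in I$ are rational, then $\sup_{z\in I}A_i^\varphi(r_i(z),\theta_i(x,y))\to0$.*

*Proof.* Let $\varepsilon>0$ and $z_i\in I$. Divide the interval between $x$ and $y$ into $N$ pieces $[a,b]$ with rational endpoints, each with $\theta(a,b)<1$ and $\Psi^{\varphi\varphi}(a,b)<\varepsilon$. After splitting the sequence into finitely many subsequences, we may assume that one fixed piece satisfies $\theta_i(a,b)\ge\theta_i(x,y)/N$ for all $i$. For large $i$,
$$\rho_i=\cos\theta_i(a,b)\in(0,1],\qquad\lambda_i=r_i(z_i)/r_i(a)\in(e^{-\tau},e^\tau).$$

Let $\Gamma_i(\zeta)$ be the right side of (4) for $H=\tilde H=H_i^\varphi$, with radii $\lambda_ir_i(a)$ and $\lambda_ir_i(b)$, and with $\rho_i^\zeta$ in place of $\cos\theta$. This function is holomorphic and bounded by four on $\operatorname{Re}\zeta>0$. For real $\zeta\ge1$, Bernoulli's inequality gives
$$\zeta^{-1}(1\pm\rho_i)\le1\pm\rho_i^\zeta\le\zeta(1\pm\rho_i).$$
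The numbers $1\pm\rho$ are the eigenvalues of a $2\times2$ correlation matrix, and its eigenvectors do not depend on $\rho$. Thus (10) shows that $\Gamma_i(\zeta)\to\Psi^{\varphi\varphi}(a,b)$ for $\zeta\in[1,e^\tau]$. By Vitali's theorem this holds on the whole half-plane, and in particular at $\zeta=N^2$.

We have $\cos s\le e^{-s^2/2}$ on $[0,\pi/2]$ and $\cos s\ge e^{-s^2}$ on $[0,\pi/4]$. Hence
$$\rho_i^{N^2}\le e^{-\theta_i(x,y)^2/2}\le\cos(\theta_i(x,y)/4).$$
By Lemma 1, for large $i$,
$$A_i^\varphi(r_i(z_i),\theta_i(x,y))\le16A_i^\varphi(r_i(z_i),\theta_i(x,y)/4)\le16\,\Gamma_i(N^2)<16\varepsilon.\qquad∎$$

With the angles removed, only ratios of radii can matter.

**Lemma 4.** *Let $I$ be narrow for $X\in\operatorname{supp}\Lambda$, and put $t=\log r$ on $I$.*

1. *Suppose that $t(I)$ has length $\Delta>0$. For $x,y\in I$ with $|t(y)-t(x)|<\Delta$, the law of $(w'(x),w'(y))$ under $X'\sim\Lambda$ depends only on $t(y)-t(x)$.*
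2. *Suppose that $t$ is constant, and that $x,y\in I$ are rational with $0<\theta(x,y)<\pi$. Then $w'(x)=w'(y)$ for all $X'\in\operatorname{supp}\Lambda$.*

*Proof.* Let $a,b\in I$ be rational. Let $\lambda\in(e^{-\tau},e^\tau)$ be such that $\lambda r_i(a)\in r_i(I)$ for large $i$. Then (10), Lemma 3 and Lemma 1(3) give
$$\|h_i^\varphi(\lambda r_i(a))-h_i^\psi(\lambda r_i(b))\|^2\to\Psi^{\varphi\psi}(a,b).\tag{11}$$
For $\lambda=1$ the convergence holds uniformly over all $a,b\in I$. Indeed, sufficiently close points of $I$ have $\theta_i\le\pi/2$ for large $i$, so Lemma 1(1) and (9) show that the maps $a\mapsto h_i^\varphi(r_i(a))$ are asymptotically equicontinuous.

(1) A function on an interval has only countably many local extreme values. So there are $x^*,y^*\in I$ with $t(y^*)-t(x^*)=t(y)-t(x)$, neither of which is a local extremum of $t|_I$. They can be chosen to depend only on this difference. Put $\lambda=r(x^*)/r(x)=r(y^*)/r(y)$, and let $\varepsilon>0$.

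Within distance $\varepsilon$ of $x^*$, the function $r|_I$ takes values both above and below $r(x^*)$. The same holds at $y^*$. Let $a,b\in I$ be rational and sufficiently close to $x,y$. For large $i$, the intermediate value theorem provides $x_i,y_i\in I$ within distance $\varepsilon$ of $x^*,y^*$ such that
$$r_i(x_i)=\lambda r_i(a),\qquad r_i(y_i)=\lambda r_i(b).$$
Comparing (11) with its uniform version for $\lambda=1$ gives $\Psi^{\varphi\psi}(x_i,y_i)\to\Psi^{\varphi\psi}(a,b)$. Let $(a,b)\to(x,y)$ and then $\varepsilon\to0$. We obtain $\Psi^{\varphi\psi}(x,y)=\Psi^{\varphi\psi}(x^*,y^*)$ for all $\varphi,\psi$, as required.

(2) The matrices $\Sigma_i(x,y)$ and $(r_i(x),r_i(x),\theta_i(x,y))$ converge to the same positive definite matrix. By (10), Lemma 1(1) and Lemma 3,
$$\Psi^{\varphi\varphi}(x,y)=\lim_i2A_i^\varphi(r_i(x),\theta_i(x,y))=0$$
for every $\varphi$. So the closed set $\{w'(x)=w'(y)\}$ has full measure. ∎

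Taking the difference zero in part (1), and comparing $(x,y)$ with $(x,x)$, gives a useful consequence. If $r$ is non-constant on a narrow interval $I$, then for $x,y\in I$,
$$r(x)=r(y)\quad\Longrightarrow\quad r'(x)=r'(y)\ \text{ for all }X'\in\operatorname{supp}\Lambda.\tag{12}$$

**The radius is constant.** Suppose that some $X\in\operatorname{supp}\Lambda$ has a non-constant radius. Then it has a narrow interval $I$ on which $t=\log r$ is non-constant. Let $X'\in\operatorname{supp}\Lambda$. By (12), $r'=R\circ t$ on $I$ for a function $R$ on $t(I)$. This function is continuous because $I$ is compact.

Let $U\subset t(I)$ be a compact interval on which $R$ is non-constant and $\max_UR<e^\tau\min_UR$. There is an interval $I'\subset I$ with $t(I')=U$, and it is narrow for $X'$. Applying (12) on $I'$, with the roles of $X$ and $X'$ exchanged, shows that $R$ is injective on $U$. Thus $R$ is constant or strictly monotone near every point where it is positive. By connectedness, the same holds on each component of $\{R>0\}$.

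Choose $x_1,x_2,x_3\in I$ such that $t(x_1)<t(x_2)<t(x_3)$ are equally spaced, and write $R_j=r'(x_j)$. If $R_1<R_2$, then $R$ must be strictly increasing on the component of $\{R>0\}$ that contains $t(x_2)$. That component then extends to the right end of $t(I)$. So on $\operatorname{supp}\Lambda$,
$$R_1<R_2\quad\Longrightarrow\quad R_2<R_3 .$$
By Lemma 4(1), the pairs $(R_1,R_2)$ and $(R_2,R_3)$ have the same law under $\Lambda$. Therefore
$$\int_{\{R_1<R_2\}}\arctan R_1\,d\Lambda=\int_{\{R_2<R_3\}}\arctan R_2\,d\Lambda\ge\int_{\{R_1<R_2\}}\arctan R_2\,d\Lambda .$$
This forces $\Lambda(R_1<R_2)=0$. But $\{R_1<R_2\}$ is an open set containing the support point $X$, a contradiction.

**The function is constant.** Let $X\in\operatorname{supp}\Lambda$ satisfy (b). Its radius is a constant. If this constant is zero, then $u$ is constant by (b). Otherwise $[0,1]$ is narrow, and sufficiently close rational $x,y$ have $\theta(x,y)<\pi$. Then $u(x)=u(y)$, by (b) if the angle is zero and by Lemma 4(2) if it is not. So $u$ is again constant. In view of (a), we have proved the following.

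**Theorem 3.** *Let the kernels be arbitrary. If $f_\ell^{(1)}$ converges in law along a set $S$ with $\sum_{\ell\in S}e^{-cm_\ell}=\infty$ for some $c>0$, then the limit is almost surely constant. In particular, for bounded widths every subsequential limit is almost surely constant.*

### 3.4 Kernels That Preserve One Feature

Now assume that $\sum_\ell e^{-cm_\ell}<\infty$ for every $c>0$. We store a feature in the radius and correct its errors by a continuous form of rounding.

Let $G$ be a zero mean GP on $[0,1]$ with continuous paths and strictly increasing variance function $\sigma^2$. Let $\iota:\mathbb R\to[0,1]$ be the inverse of $\sigma^2$, extended by constants. For $z\in\mathbb R^m$ put $\hat s(z)=\iota(|z|^2/m)$. Appendix A.3 shows that for every $\varepsilon>0$ there are $C_\varepsilon,c_\varepsilon>0$ such that a vector $\mathbf G$ of $m$ independent copies of $G$ satisfies
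$$\Pr\Bigl(\sup_s|\hat s(\mathbf G(s))-s|>\varepsilon\Bigr)\le C_\varepsilon e^{-c_\varepsilon m}.\tag{13}$$

Let $s_*:\mathcal X\to[0,1]$ be continuous and let $\delta\in(0,1)$. Our layers have the form $g_\ell=\mathbf G_\ell\circ p_\ell$. Here $p_\ell:\mathbb R^{m_{\ell-1}}\to[0,1]$ is deterministic and continuous, and $\mathbf G_\ell$ is a vector of $m_\ell$ i.i.d. GPs on $[0,1]$. With $s_\ell=p_\ell\circ f_{\ell-1}$ we have
$$f_\ell=\mathbf G_\ell\circ s_\ell,\qquad s_{\ell+1}=(p_{\ell+1}\circ\mathbf G_\ell)\circ s_\ell .$$
Let $p_1$ be a continuous extension of $s_*$. Choose $j_0$ with $2^{-j_0}\le\delta/4$. By the assumption on the widths, there are $n_{j_0}<n_{j_0+1}<\dots$ such that the probabilities (13), with $\varepsilon=2^{-j-2}$ and $m=m_\ell$, have sum at most $2^{-j}$ over $\ell\ge n_j$.

**The first layers.** For $\ell<n_{j_0}$ let $\mathbf G_\ell(s)=e^{Ms}\xi_\ell$ with $\xi_\ell\sim N(0,I_{m_\ell})$. Let $p_{\ell+1}(z)$ be $M^{-1}\log|z|$, clipped to $[0,1]$. Then $\|s_{\ell+1}-s_\ell\|_\infty\le|\log|\xi_\ell||/M$. For large $M$ we therefore have $\|s_{n_{j_0}}-s_*\|_\infty\le\delta/2$ with probability at least $1-\delta/2$.

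**The remaining layers.** For $n_j\le\ell<n_{j+1}$ let $\mathbf G_\ell$ consist of copies of $G$, and let $p_{\ell+1}=q_j\circ\hat s$. Here $q_j:[0,1]\to[0,1]$ is continuous and non-decreasing, and equals $i2^{-j}$ within distance $2^{-j-2}$ of each grid point $i2^{-j}$.

Call such a layer *accurate* if $\sup_s|\hat s(\mathbf G_\ell(s))-s|\le2^{-j-2}$. In that case $p_{\ell+1}\circ\mathbf G_\ell$ maps every closed dyadic interval of length at least $2^{-j}$ into itself. So if all layers from $n_j$ on are accurate, then
$$\|s_\ell-s_{n_j}\|_\infty\le2^{-j}\qquad\text{for all }\ell\ge n_j.$$
This event has probability at least $1-2^{1-j}$. Hence $s_\ell$ converges uniformly, almost surely, to a continuous function $s_\infty$. Taking $j=j_0$ bounds its distance from $s_*$. Since $\mathbf G_\ell$ is independent of $s_\ell$, we obtain the following.

**Theorem 4.** *Suppose that $\sum_\ell e^{-cm_\ell}<\infty$ for every $c>0$. For $G$, $s_*$ and $\delta$ as above, there are kernels for which $f_\ell^{(1)}$ converges in law to $G\circ s_\infty$. Here $s_\infty$ is a random continuous function, independent of $G$, with $\Pr(\|s_\infty-s_*\|_\infty>\delta)\le\delta$.*

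### 3.5 The Two Thresholds

Take $s_*(x)=x_1$ and $\delta<1/2$ in Theorem 4. The limit is then non-constant with probability at least $1-\delta$, since values of $G$ at two distinct points differ almost surely. Together with Theorem 3, this gives part (1) below. Part (2) follows from the Corollary and Section 2.2.

**Theorem 5.** *Let $m_1,m_2,\dots$ be any sequence of widths.*

1. *There are kernels for which $f_\ell^{(1)}$ converges in law to a process that is non-constant with positive probability if and only if*
$$\sum_\ell e^{-cm_\ell}<\infty\quad\text{for every }c>0.$$
2. *Let $d\ge2$ and let all widths be at least two. There are kernels for which $(f_\ell^{(1)},f_\ell^{(2)})$ converges in law to a process that, with positive probability, is not one-dimensional if and only if*
$$\sum_\ell\frac1{m_\ell}<\infty .$$

For non-decreasing widths, the condition in part (1) is equivalent to $m_\ell/\log\ell\to\infty$. This follows from $\ell e^{-cm_\ell}\le\sum_je^{-cm_j}$.

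**Example (constant width $m$).** Balls of a Hölder space $C^\gamma$, $0<\gamma\le1$, are compact in $C(\mathcal X)$. Theorem 3 therefore yields a dichotomy of the kind described in [7], for every sequence of kernels. Along any subsequence, either the oscillation of $f_\ell^{(1)}$ tends to zero in probability, or its $C^\gamma$ norm is unbounded in probability for every $\gamma$.

At finite depth, suppose that $\omega_N\le RN^{-\gamma}$ for all $N$, and that $L\ge m$. Put $a=\lceil1+d/\gamma\rceil$ and $N=\lceil(L/m)^{1/(4a(d+\gamma))}\rceil$. Theorem 2 with $(N_1,N_2,N_3)=(N,N^a,N^{2a})$ gives
$$E\operatorname{dist}(F,\mathcal O)\le C(d,\gamma,R)\,N^{-\gamma}\sqrt{\log(2N)}.$$
This decays polynomially in $L/m$, even if the kernels are tuned to both $L$ and $m$.

## 4 Discussion

At bounded width, the degeneracy of a DGP is caused by the architecture and cannot be removed through the kernels. With growing widths, kernel design can protect one feature at a cost in width just above logarithmic. For a second feature, no kernel has a better threshold than the linear one. The Corollary also shows that the varying variance in Section 3.4 is essential: stationary kernels preserve nothing unless $\sum1/m_\ell<\infty$.

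Theorem 3 depends on continuity and on the independence of the coordinates. In width one, take $g_1(x)=\xi_1e^x$ and the discontinuous layers $g_\ell(z)=\xi_\ell\exp(\{\log|z|\})$, where $\{\cdot\}$ is the fractional part. Then
$$f_\ell(x)=\xi_\ell\exp\Bigl(\Bigl\{x+\sum_{j<\ell}\log|\xi_j|\Bigr\}\Bigr)\qquad(\ell\ge2),$$
which does not collapse. In width two, identify $\mathbb R^2$ with $\mathbb C$, let the $\xi_\ell$ be standard complex Gaussians, and take $g_1(x)=\xi_1e^{ix}$ and $g_\ell(z)=\xi_\ell z|z|^{-1/2}$. These layers are continuous, but their coordinates are dependent processes. We get $f_\ell(x)=Z_\ell e^{ix}$, where $\log|Z_\ell|$ is a stable autoregression, so there is a non-constant limit. It would be interesting to classify the matrix-valued kernels that behave in this way.

Two further questions remain open. First, Theorem 3 has no rate. It shows that a prior which does not collapse is not tight, but not that *all* of the non-collapsing mass leaves every compact set. Theorem 1 gives a conclusion of that stronger kind only for the second threshold and for Lipschitz balls. Second, our results concern the prior alone, and we do not know whether the two thresholds are visible in posterior contraction rates.

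## Appendix A. Gaussian Estimates

### A.1 Proof of Lemma 1

(1) The identity follows from (4). For $p\in[0,1]$,
$$\|a\|^2+\|b\|^2-2p\langle a,b\rangle=(1-p)(\|a\|^2+\|b\|^2)+p\|a-b\|^2 .$$
The right side is at least $(1-p)\|a\|^2$ and at least $\|a-b\|^2/2$. Apply this with $a=\Pi_kh(r)$, $b=\Pi_kh(r')$ and $p=\cos^k\theta$, and sum over $k$.

(2) Continuity and monotonicity follow from the series, which converges uniformly. The quantity $\sqrt{2A(r,\theta)}$ is the $L^2$ distance between $H(r\xi_s)$ and $H(r\xi_{s+\theta})$, for every $s$. The last claim is then the triangle inequality.

(3) By (4), the difference equals $2\langle\sum_k(1-\cos^k\theta)\Pi_kh(r),\tilde h(r')\rangle$. Use the Cauchy–Schwarz inequality, $\|\tilde h(r')\|\le1$, and $(1-\cos^k\theta)^2\le2(1-\cos^k\theta)$. ∎

### A.2 Proof of Lemma 2

The quantities $D(\Sigma)$ and $V(\Sigma)$ are the mean and variance of one fixed bounded function, $(z,z')\mapsto E|H(z)-\tilde H(z')|^2$, under $N(0,\Sigma\otimes I_m)$.

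(1) The Fisher information for $\theta$ in this family is $m(1+\cos^2\theta)/\sin^2\theta$. The Cramér–Rao inequality gives $|\partial_\theta D|\le\sqrt{2mV}/\sin\theta$. Finally, $\sqrt2\,\theta/\sin\theta\le2$ on $(0,1]$.

(2) The matrices $\Sigma$ and $\Sigma'$ have the same range. After a linear change of variables, the two Gaussian laws are products of at most $2m$ factors $N(0,1)$ and $N(0,s_j)$, with $e^{-3\tau}\le s_j\le e^{3\tau}$. For small $\tau$, the likelihood ratio has second moment
$$\prod_j\bigl(s_j(2-s_j)\bigr)^{-1/2}\le\bigl(1-(e^{3\tau}-1)^2\bigr)^{-m}\le e^{cm}.$$
The claim follows from the Cauchy–Schwarz inequality. ∎

### A.3 Proof of (13)

Since $\iota$ is uniformly continuous, it suffices to prove the bound for $\sup_s\bigl||\mathbf G(s)|^2/m-\sigma^2(s)\bigr|$. By Fernique's theorem, $\|G\|_\infty^2$ has an exponential moment. By dominated convergence there is $N$ such that
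$$W=\sup_{|s-s'|\le1/N}|G(s)^2-G(s')^2|$$
has mean below $\varepsilon/4$. Apply Chernoff's bound to the sample means of $W$ and of $G(i/N)^2$, $0\le i\le N$. Outside an event of exponentially small probability, each is within $\varepsilon/4$ of its expectation. The supremum is then at most $\varepsilon$. ∎

## Appendix B. Compactness Arguments

### B.1 Level Sets and One-Dimensional Maps

For continuous $r$ and $F$, let $o(r,F)$ be the supremum of $|F(x)-F(y)|$ over pairs in a common component of a level set of $r$. Every sequence of non-empty compact connected subsets of $\mathcal X$ has a subsequence that converges in the Hausdorff metric, and the limit is connected. This shows that $o$ is upper semicontinuous, and hence measurable.

Let $\delta>o(r,F)$. The same compactness gives $\kappa>0$ such that $F$ varies by less than $\delta$ on every connected set on which $r$ varies by at most $2\kappa$. The components of the sets $\{|r-j\kappa|<\kappa\}$, $j\in\mathbb Z$, form an open cover of $\mathcal X$, and each point lies in at most two of them.

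Take a finite subcover $(U_i)$, points $x_i\in U_i$, and a subordinate partition of unity $(\pi_i)$. The map $\sum_i\pi_iF(x_i)$ is within $\delta$ of $F$, and its range lies in finitely many line segments. Hence $\operatorname{dist}(F,\mathcal O)\le o(r,F)$.

### B.2 The Random Measure $\Lambda$

**Tightness.** Write $d_K(x,y)^2=K(x,x)+K(y,y)-2K(x,y)$. A zero mean Gaussian variable is at least half its standard deviation in absolute value with probability greater than $1/2$. Conditioning on $\mathcal F_{\ell-1}$ therefore gives
$$\Pr\Bigl(\sup_{|x-y|\le s}d_{K_\ell}(x,y)>2a\Bigr)\le2\Pr\Bigl(\sup_{|x-y|\le s}|u_\ell(x)-u_\ell(y)|>a\Bigr),$$
and likewise $\Pr(\|r_\ell\|_\infty>2a)\le2\Pr(\|u_\ell\|_\infty>a)$. Since $|K(x,z)-K(y,z)|\le d_K(x,y)\,r(z)$, the Arzelà–Ascoli theorem shows that $(X_\ell)_{\ell\in S}$ is tight.

**Construction.** Embed $\mathcal E$ homeomorphically in a compact metric space $\bar{\mathcal E}$, and let $(\phi_n)$ be dense in the unit ball of $C(\bar{\mathcal E})$. The vectors $(2^{-n}\phi_n(X_j))_n$ are bounded in the Hilbert space of square integrable $\ell^2$-valued random variables, so they have a weak cluster point. By Mazur's lemma, for each $i$ some finite convex combination of the vectors with $j>i$ is within $2^{-i}$ of that point. Let $p_{ij}$ be its weights.

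These combinations converge almost surely. Hence $\nu_i$ converges weakly on $\bar{\mathcal E}$, almost surely, to a random probability measure $\Lambda$, and $E\nu_i\to E\Lambda$. By tightness $E\Lambda(\mathcal E)=1$. So almost surely $\Lambda(\mathcal E)=1$, and the convergence takes place on $\mathcal E$.

**Properties.** Property (a) follows from $E\nu_i\to E\Lambda$.

For (b), the open set $\{d_K(x,y)<\varepsilon,\ |u(x)-u(y)|>a\}$ has probability at most $\varepsilon^2/a^2$ under each $E\nu_i$, by Chebyshev's inequality. The same bound then holds under $E\Lambda$. Let $\varepsilon\to0$ and then $a\to0$.

For (c), the function $(X,x,y)\mapsto Y_{xy}^{\varphi\psi}(X)$ is bounded and continuous. Hence $Z_i(x,y)=\int Y^{\varphi\psi}_{xy}d\nu_i$ converges almost surely to $\Psi=\Psi^{\varphi\psi}$ in $C([0,1]^2)$. Martingale convergence in this separable Banach space gives $E(\Psi|\mathcal F_{\ell_i-1})\to\Psi$ almost surely. For every $n$, scalar martingale convergence gives
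$$\limsup_iE\bigl(\|Z_i-\Psi\|_\infty\bigm|\mathcal F_{\ell_i-1}\bigr)\le\sup_{j\ge n}\|Z_j-\Psi\|_\infty .$$
The right side tends to zero as $n\to\infty$, which proves (c).
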